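\documentclass[12pt,journal,final,onecolumn]{IEEEtran}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exampleinner}{Example}
\newenvironment{example}{\begin{exampleinner}}{\qed\end{exampleinner}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Stopping a Transmitter Through Noisy Feedback:\\ Exact Reliability Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a variable length code is run with noisy feedback, the receiver decides
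at one stopping time $S$ and the transmitter quits at another, $T$. Niesen and
Tchamkerten proposed to charge such a code the delay $\E\max\{S,T\}$. We study
the resulting reliability function $E(R)$, over all interactive codes, for a
pair of discrete memoryless channels.

Let $\Delta$ be the largest divergence between two output distributions of the
feedback channel. For every forward channel and every rate between the
critical rate and the capacity $C$, we prove that $E(R)$ equals the sphere
packing exponent plus $\Delta$, provided $\Delta$ is below an explicit positive
threshold. For erasure channels, with an explicit range of $\Delta$ that grows
with the packet size, we find $E(R)$ on this entire interval of rates. It ends
in a straight line through $(C,0)$. For every forward channel with dispersion
$\sigma^2>0$, the slope at capacity has magnitude $(1+o(1))\sqrt{2\Delta}/\sigma$
as $\Delta\to0$. In the optimal schemes, the receiver uses a tree code to
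forecast its own failure long before it can decode.
\end{abstract}

\begin{IEEEkeywords}
Noisy feedback, reliability function, stopping time, synchronization,
forecasting, tree code
\end{IEEEkeywords}

\section{Problem Statement}
\label{sec:intro}

A transmitter sends one of $N$ equally likely messages over a channel $W$. The
receiver answers over a second noisy channel $V$. The receiver decides at a
stopping time $S$ of its observations, and the transmitter quits, for good, at
a stopping time $T$ of its own. The link is occupied for an expected time
$\ell\defeq\E\max\{S,T\}$. We ask for the largest $E(R)$ such that
$N\approx e^{\ell R}$ messages can be sent with error probability about
$e^{-\ell E(R)}$.

This accounting of delay is due to Niesen and
Tchamkerten~\cite[Example~2]{NT}, for whom it motivated the problem of tracking
a stopping time through noisy observations. They set the coding problem aside
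and optimized $T$ for a given code and a given $S$. Here the code, the feedback
signals and both stopping times are all free. The following examples place the
question among earlier work.

\begin{example} {\bf Perfect Feedback}

If the transmitter sees the output of $W$, it can take $T=S$.
Burnashev~\cite{B} showed that then $E(R)=C_1(1-R/C)$, where $C$ is the
capacity of $W$ and $C_1$ is the largest divergence between two of its output
distributions. Already one noiseless feedback bit per block gives the exponent
$C-R$~\cite{F}. These exponents vanish linearly at capacity. Without feedback,
the best exponent at high rates is the sphere packing exponent $\Esp(R)$, which
typically vanishes quadratically. The gain comes from retransmissions that are
too rare to affect the expected delay~\cite{F,YI}.
\end{example}

\begin{example} {\bf Noisy Acknowledgments}

If $V$ is noisy, a request for retransmission may be missed. Sahai and
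\c{S}im\c{s}ek~\cite{SS} and Draper and Sahai~\cite{DS} recover much of
Burnashev's exponent over a good enough feedback channel. They pipeline a
stream of messages, so that the transmitter can come back to a message after
starting later ones. For a transmitter that must release each message,
\"Ostman et al.~\cite{ODDS} give a finite length achievability bound, and
\"Ostman~\cite{O} gives a converse. In both papers the form of the feedback is
prescribed: the receiver says ``continue'' until it has decoded, and ``stop''
afterwards.
\end{example}

\begin{example} {\bf Fixed Length and Fixed Delay}

Kim, Lapidoth and Weissman~\cite{KLW} study fixed length Gaussian codes with
active noisy feedback. An expected power constraint plays there the role that
expected delay plays here. To send one bit, their receiver makes a tentative
decision in the first slot and repeats it over the feedback channel for the
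rest of the block. The resulting exponent is the sum of a forward term and a
feedback term. They also prove an additive upper bound at all rates, with a
larger feedback term. For streaming with a fixed delay over two erasure
channels, Sahai~\cite{S1} shows that at high rates the feedback erasures cost
nothing.
\end{example}

The exact exponents at positive rates that we know of, for noisy feedback,
belong to cases where either the feedback gains nothing or its noise costs
nothing. We obtain exact exponents between these extremes. They depend on the
feedback channel only through
\begin{equation*}
  \Delta\defeq\max_{u,u'}D\big(V(\cdot|u)\,\|\,V(\cdot|u')\big).
\end{equation*}
Our main result (Theorem~\ref{thm:main}) is that, for every $W$ and every $R$
between the critical rate and $C$,
\begin{equation}
  \label{eq:additive}
  E(R)=\Esp(R)+\Delta
\end{equation}
as long as $\Delta$ does not exceed an explicit positive threshold depending on
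$W$ and $R$. Close to capacity another behavior takes over. For erasure
channels, $E(R)$ then follows the tangent from $(C,0)$ to the
curve~\eqref{eq:additive}, whenever the point of tangency is not below the
critical rate (Theorem~\ref{thm:erasure}). For general channels this tangent is
correct to first order as $\Delta\to0$, and its slope is of order
$\sqrt\Delta$ (Theorem~\ref{thm:sqrt}).

To see what~\eqref{eq:additive} requires, note that $\Delta$ is the best
exponent with which a one-bit warning can be protected if it occupies the
feedback channel during the \emph{whole} transmission. So the system performs
as if the receiver knew from the first slot that decoding would fail, although
it cannot decode before time $\ell R/C$. The explanation lies in a feature that,
as pointed out in~\cite{NT}, separates tracking from change-point detection:
the past can help predict an event that has not yet occurred. At high rates,
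failures are caused by noise that is slightly too strong for a long time. With
a suitable code the receiver can watch the risk build up. Predicting the
outcome of decoding has been proposed before as a way to reduce
latency~\cite{BK}. Here it yields the optimal exponent.

Section~\ref{sec:opt} gives the formal model. Section~\ref{sec:upper} bounds
$E(R)$ from above, and Section~\ref{sec:forecast} constructs the codes.
Section~\ref{sec:exact} identifies where the two bounds meet.

\section{The Optimization Problem}
\label{sec:opt}

The channels $W:\mc X\to\mc Y$ and $V:\mc U\to\mc Z$ are memoryless, with
finite alphabets and independent noise. Logarithms are natural. We assume
$C>0$ and $\Delta<\infty$. The latter means that no feedback output rules out a
feedback input.

The message $M$ is uniform on $N$ values. Both ends may use common randomness
$\omega$, independent of $M$. In slot $t$ the transmitter chooses $X_t$ as a
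function of $(\omega,M,Z^{t-1})$. The receiver observes
$Y_t\sim W(\cdot|X_t)$ and sends $U_t=g_t(\omega,Y^t)$, and the transmitter
observes $Z_t\sim V(\cdot|U_t)$. The time $T$ is a stopping time with respect
to $(\omega,M,Z^t)$, and $X_t$ equals a fixed idle letter $x_0\in\mc X$ for
$t>T$. The time $S$ is a stopping time with respect to $(\omega,Y^t)$, and the
decision $\hat M$ is a function of $(\omega,Y^S)$.

For $0<R<C$, let $E(R)$ be the supremum of all $\beta$ for which there is a
sequence of codes with $\ell=\E\max\{S,T\}\to\infty$ and
\begin{equation*}
  \liminf\frac{\log N}{\ell}\geq R,\qquad
  \liminf\frac{-\log\Pp(\hat M\neq M)}{\ell}\geq\beta .
\end{equation*}
The event $T<S$ is thus penalized only through the errors it causes.
Section~\ref{sec:strict} treats stricter criteria.

Fix an input distribution $P$ and $\rho>0$, and put $s\defeq1/(1+\rho)$. Let
$Q$ be the output distribution and $I\defeq I(P,W)$ the mutual information.
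Gallager's function is
\begin{equation*}
  E_0(\rho,P)\defeq-\log\sum_y\alpha(y)^{1+\rho},\qquad
  \alpha(y)\defeq\sum_xP(x)W(y|x)^s .
\end{equation*}
We use both standard forms of the sphere packing exponent
(\cite[Chapter~5]{G}, \cite[Chapter~10]{CK}):
\begin{equation}
  \label{eq:esp}
  \Esp(R)=\sup_{\rho\geq0}\max_P\big(E_0(\rho,P)-\rho R\big)
  =\max_P\ \min_{\tilde W:\,I(P,\tilde W)\leq R}D(\tilde W\|W|P).
\end{equation}
The critical rate $\Rcr$ is the infimum of the rates at which the supremum is
attained by some $\rho\leq1$. On $(\Rcr,C)$ the function $\Esp$ is positive,
finite and continuous, and the supremum is attained in $(0,1]$.

The threshold for~\eqref{eq:additive} is a divergence. Writing $E_0$ for
$E_0(\rho,P)$, define a probability distribution $\mu$ and two numbers by
\begin{align*}
  \mu(x,y)&\defeq e^{E_0}P(x)W(y|x)^s\alpha(y)^\rho,\\
  \Gamma(\rho,P)&\defeq D(P\times W\,\|\,\mu),\\
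  J&\defeq\sum_{x,y}P(x)W(y|x)\log\frac{W(y|x)^s}{\alpha(y)} .
\end{align*}

\begin{lemma}
  \label{lem:gamma}
  We have $\Gamma(\rho,P)=\rho J-E_0$, and
  \begin{equation*}
    J\geq\frac{I+E_0}{1+\rho},\qquad
    \Gamma(\rho,P)\geq\frac{\rho I-E_0}{1+\rho}.
  \end{equation*}
  Both hold with equality if the output marginal of $\mu$ is $Q$.
\end{lemma}
\begin{proof}
  Since $1-s=\rho s$, we have $\log(PW/\mu)=\rho\log(W^s/\alpha)-E_0$, which
  gives the identity. The output marginal of $\mu$ is
  $Q_\rho=e^{E_0}\alpha^{1+\rho}$, so $(1+\rho)J=I+D(Q\|Q_\rho)+E_0$. The
  remaining claims follow.
\end{proof}

\section{An Upper Bound on $E(R)$}
\label{sec:upper}

Suppose the forward channel deteriorates during the last part of the
transmission, while the feedback noise makes it appear that nothing has
happened. The transmitter then quits on schedule, and the receiver is left
without enough information. The next theorem computes the cost of this event.

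\begin{theorem}
  \label{thm:upper}
  For $0<r<R<C$,
  \begin{equation}
    \label{eq:upper}
    E(R)\leq\frac{C-R}{C-r}\,\big(\Esp(r)+\Delta\big).
  \end{equation}
  In particular, $E(R)\leq\Esp(R)+\Delta$ for $\Rcr<R<C$.
\end{theorem}

Changing the law of the feedback outputs is an idea from~\cite{KLW}.
Optimizing the duration of the bad period is familiar from~\cite{S2}, and we
compare with a useless channel as in~\cite{PPV}. The usual obstacle to a sphere
packing bound with feedback is that the transmitter can adapt its input
composition to the bad channel. We avoid it by letting a fictitious receiver
drive the feedback, so that the law of the transmitter's observations does not
change at all.

\begin{proof}
  We may assume $\Esp(r)<\infty$. Fix $\tau$ with $(C-R)/(C-r)<\tau\leq1$. Then
  $(1-\tau)C+\tau r<R$, so for all small $\delta>0$
  \begin{equation}
    \label{eq:delta}
    (1+\delta)\big((1-\tau)C+\tau r+2\delta\big)<R .
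  \end{equation}
  Consider a sequence of codes with $\ell\to\infty$ and
  $\liminf(\log N)/\ell\geq R$. Put $n\defeq\lceil(1+\delta)\ell\rceil$ and
  $b\defeq n-\lceil\tau n\rceil$. Markov's inequality gives
  $\Pp(T\leq n)\geq\delta/(1+\delta)$. Hence there is a type $P_n$ for which
  the event
  \begin{equation*}
    \mc G\defeq\{T\leq n\text{ and }X_{b+1}^n\text{ has type }P_n\}
  \end{equation*}
  satisfies
  \begin{equation}
    \label{eq:G}
    \Pp(\mc G)\geq\frac{\delta}{1+\delta}(n+1)^{-|\mc X|}.
  \end{equation}
  Note that $\mc G$ is determined by $(\omega,M,Z^n)$.

  Pass to a subsequence along which $P_n\to P$. By~\eqref{eq:esp} there is a
  channel $\tilde W$ with $I(P,\tilde W)\leq r$ and
  $D(\tilde W\|W|P)\leq\Esp(r)$. We take $\tilde W(\cdot|x)=W(\cdot|x)$ when
  $P(x)=0$, so that $\tilde W$ vanishes wherever $W$ does. Choose a strictly
  positive distribution $\tilde Q$ on $\mc Y$ with
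  $D(\tilde W\|\tilde Q|P)\leq r+\delta$. Let $Q^*$ be the capacity achieving
  output distribution, which satisfies $D(W(\cdot|x)\|Q^*)\leq C$ for all $x$.

  On $\{T\leq n\}$, the outputs after slot $n$ are conditionally i.i.d.\ with
  law $W(\cdot|x_0)$. Append to $\omega$ an independent sequence with this law.
  Let $M'$ be the receiver's decision when it is fed $Y^n$ followed by that
  sequence (arbitrary if it never stops). Then $M'$ is a function of
  $(\omega,Y^n)$, and
  \begin{equation}
    \label{eq:Mprime}
    \Pp(\hat M\neq M)\geq\Pp(\mc G,\,M'\neq M).
  \end{equation}

  We now add a fictitious receiver, which observes $Y_t^\circ$ and computes
  $U_t^\circ\defeq g_t(\omega,Y_1^\circ,\dots,Y_t^\circ)$. For $t\leq b$ set
  $Y_t^\circ=Y_t$. For $t>b$ draw $Y_t^\circ$ from $W(\cdot|X_t)$ with fresh
  noise. Define three laws for the first $n$ slots. In each of them
  $(\omega,M)$ has its original law, $X_t$ is computed by the code, and the
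  variables are generated in the order $X_t,Y_t,Y_t^\circ,Z_t$, using the
  following kernels.
  \begin{center}
    \begin{tabular}{c|ccc}
      & $Y_t$, $t\leq b$ & $Y_t$, $t>b$ & $Z_t$\\ \hline
      $\Pp_0$ & $W(\cdot|X_t)$ & $W(\cdot|X_t)$ & $V(\cdot|U_t)$\\
      $\Pp_1$ & $W(\cdot|X_t)$ & $\tilde W(\cdot|X_t)$ & $V(\cdot|U_t^\circ)$\\
      $\Pp_2$ & $Q^*$ & $\tilde Q$ & $V(\cdot|U_t^\circ)$
    \end{tabular}
  \end{center}
  Under $\Pp_0$ the variables $(\omega,M,X^n,Y^n,Z^n)$ have the law of the
  actual system. Under $\Pp_1$ the same is true with $Y^\circ$ in place of $Y$.
  Therefore $\Pp_1(\mc G)=\Pp(\mc G)$. Under $\Pp_2$ the sequence $Y^n$ is
  independent of $(\omega,M)$, so $\Pp_2(M'=M)\leq1/N$.

  The log-likelihood ratios of $\Pp_1$ against $\Pp_0$ and against $\Pp_2$ are
  \begin{align*}
    \Lambda_0&=\sum_{t>b}\log\frac{\tilde W(Y_t|X_t)}{W(Y_t|X_t)}
      +\sum_{t>b}\log\frac{V(Z_t|U_t^\circ)}{V(Z_t|U_t)},\\
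    \Lambda_2&=\sum_{t\leq b}\log\frac{W(Y_t|X_t)}{Q^*(Y_t)}
      +\sum_{t>b}\log\frac{\tilde W(Y_t|X_t)}{\tilde Q(Y_t)} .
  \end{align*}
  Under $\Pp_1$ all summands are bounded by a constant independent of $n$.
  Given the variables generated earlier, the four kinds of summand have
  conditional means at most
  \begin{equation*}
    D\big(\tilde W(\cdot|X_t)\|W(\cdot|X_t)\big),\qquad\Delta,\qquad C,\qquad
    D\big(\tilde W(\cdot|X_t)\|\tilde Q\big).
  \end{equation*}
  On $\mc G$, since $P_n\to P$, the conditional means add up to at most
  $n\tau(\Esp(r)+\Delta)+o(n)$ for $\Lambda_0$, and to at most
  $n((1-\tau)C+\tau(r+\delta))+o(n)$ for $\Lambda_2$. Let $\mc G'$ be the part
  of $\mc G$ on which
  \begin{equation*}
    \Lambda_0\leq n\big(\tau(\Esp(r)+\Delta)+\delta\big),\qquad
    \Lambda_2\leq n\big((1-\tau)C+\tau r+2\delta\big).
  \end{equation*}
  By Azuma's inequality, $\Pp_1(\mc G\setminus\mc G')$ is exponentially small
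  in $n$. By~\eqref{eq:delta}, so is
  \begin{equation*}
    \Pp_1(\mc G',\,M'=M)\leq e^{n((1-\tau)C+\tau r+2\delta)}/N .
  \end{equation*}
  In view of~\eqref{eq:G}, we get $\Pp_1(\mc G',M'\neq M)\geq\Pp(\mc G)/2$ for
  large $n$. Now~\eqref{eq:Mprime} yields
  \begin{equation*}
    \Pp(\hat M\neq M)\geq\Pp_0(\mc G',\,M'\neq M)
    \geq\tfrac12\Pp(\mc G)\,e^{-n(\tau(\Esp(r)+\Delta)+\delta)} .
  \end{equation*}
  Letting $\delta\downarrow0$ and then $\tau\downarrow(C-R)/(C-r)$
  proves~\eqref{eq:upper}. The last claim follows as $r\uparrow R$.
\end{proof}

\begin{remark}
  Suppose the feedback letters in the first $\ell R/C$ slots do not depend on
  the receiver's observations, as when the receiver waits until decoding
  becomes possible. In those slots $U_t^\circ=U_t$. For $R>\Rcr$, the proof with
  $\tau=1$ then bounds the exponent by
  \begin{equation}
    \label{eq:wait}
    \Esp(R)+(1-R/C)\Delta .
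  \end{equation}
  Early signaling is therefore necessary for~\eqref{eq:additive}.
\end{remark}

\section{Forecasting Stopping Times}
\label{sec:forecast}

This section proves the following lower bounds.

\begin{theorem}
  \label{thm:lower}
  Let $0<R<C$ and $0<\rho\leq1$.
  \begin{enumerate}
    \item[(a)] For every $P$,
      \begin{equation*}
        E(R)\geq E_0(\rho,P)-\rho R+\min\{\Delta,\Gamma(\rho,P)\}.
      \end{equation*}
    \item[(b)] If $P$ achieves capacity and
      $0<\rho C-E_0(\rho,P)\leq(1+\rho)\Delta$, then
      \begin{equation*}
        E(R)\geq\frac{\rho}{1+\rho}\,(C-R).
      \end{equation*}
  \end{enumerate}
\end{theorem}

Take an ordinary block code of length $n$ for $W$, and let $\tilde M$ be a
maximum likelihood decision based on $Y^n$. The \emph{forecast} at time $t$ is
\begin{equation*}
  F_t\defeq\Pp(\tilde M\neq M\,|\,Y^t),\qquad0\leq t\leq n .
\end{equation*}
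This is a martingale, so its mean always equals the error probability of the
block code. Its typical value can be much smaller. The proof of
Theorem~\ref{thm:lower} rests on two lemmas. The first says that only the
typical value matters. The second constructs codes whose forecast typically
decays from the start.

\begin{lemma}
  \label{lem:alarm}
  Let $\beta>0$. Suppose that for all large $n$ there are block codes of length
  $n$ with $e^{nR}\leq N\leq2e^{nR}$ such that, with probability tending to one,
  \begin{equation}
    \label{eq:barrier}
    F_t\leq h_t\defeq e^{-n\beta+\Delta(n-t)}\qquad\text{for all }0\leq t\leq n .
  \end{equation}
  Then $E(R)\geq\beta$.
\end{lemma}
\begin{proof}
  Fix $\delta>0$ and letters $u_0,u_1$ with
  $D(V(\cdot|u_0)\|V(\cdot|u_1))=\Delta$. In the first $n$ slots the
  transmitter sends its codeword. The receiver computes the alarm time
  \begin{equation*}
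    A\defeq\min\{t\leq n:F_t>h_t\},
  \end{equation*}
  with $A=\infty$ if there is no such $t$. It sends $u_0$ in the slots
  $t\leq A$ and $u_1$ in the slots $t>A$. By assumption $\Pp(A=\infty)\to1$.
  Since $F_0$ is a constant, $A\geq1$ for large $n$.

  The transmitter quits at time $n$ on the event $\mc T$ that
  \begin{equation*}
    \sum_{t=a+1}^n\log\frac{V(Z_t|u_0)}{V(Z_t|u_1)}\geq\Delta(n-a)-\delta n
    \qquad\text{for all }0\leq a\leq n .
  \end{equation*}
  Given $(M,Y^n)$, the $Z_t$ are independent with laws $V(\cdot|U_t)$. If
  $A=\infty$, the summands are bounded and have mean $\Delta$. So
  $\Pp(\mc T)\to1$ by Hoeffding's inequality and the union bound. If
  $A=a\leq n$, the product of the likelihood ratios over $t>a$ has conditional
  mean one, and Markov's inequality gives
  \begin{equation}
    \label{eq:missed}
    \Pp(\mc T\,|\,M,Y^n)\leq e^{\delta n-\Delta(n-a)}\qquad\text{on }\{A=a\}.
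  \end{equation}
  Thus an early alarm is rarely missed. On the other hand, an error is rarely
  preceded by a late alarm:
  \begin{equation}
    \label{eq:late}
    \Pp(A=a,\,\tilde M\neq M)\leq\Pp(A>a-1,\,\tilde M\neq M)
    =\E\big(F_{a-1}\ind\{A>a-1\}\big)\leq h_{a-1}.
  \end{equation}
  Likewise $\Pp(A=\infty,\tilde M\neq M)\leq h_n$. The product of the
  bounds~\eqref{eq:missed} and~\eqref{eq:late} does not depend on $a$. Summing
  over $a$, we obtain
  \begin{equation}
    \label{eq:key}
    \Pp\big(\{\tilde M\neq M\}\cap(\mc T\cup\{A=\infty\})\big)
    \leq\big(1+ne^{\Delta+\delta n}\big)e^{-n\beta}.
  \end{equation}

  It remains to add a rare retransmission. Choose $x_1$ with
  $W(\cdot|x_1)\neq W(\cdot|x_0)$. If $\mc T$ fails, the transmitter sends
  $x_1$ for $Kn$ slots, then sends $M$ with a block code of length $Kn$, and
  then quits. If $A=\infty$, the receiver stops at time $n$ and declares
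  $\tilde M$. Otherwise it listens for $2Kn$ more slots and tests whether the
  first $Kn$ inputs were $x_0$ or $x_1$. In the former case it declares
  $\tilde M$, and in the latter it decodes the retransmission.

  For a large enough constant $K$, the test and the second code can both be
  chosen with maximal error probability at most $e^{-n\beta}$. So
  $\Pp(\hat M\neq M)$ exceeds the bound in~\eqref{eq:key} by at most
  $2e^{-n\beta}$. Finally, $\max\{S,T\}$ is at most $(1+2K)n$, and it equals
  $n$ with probability tending to one. Hence $\ell/n\to1$ and
  $E(R)\geq\beta-\delta$.
\end{proof}

A standard random code is of little use in Lemma~\ref{lem:alarm}. Over a binary
symmetric channel, for example, its early outputs look like fair coin tosses
however strong the noise is. We use instead a random tree code, the ensemble
known from sequential decoding~\cite[Section~6.9]{G}. The message enters the
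encoder at rate $I$ until time $\theta n$, and then at rate $r$ until it is
exhausted. The main result needs only $\theta=0$.

\begin{lemma}
  \label{lem:tree}
  Fix $P$ and $0<\rho\leq1$. Let $r$ and $\theta\in[0,1)$ satisfy
  \begin{equation*}
    E_0/\rho\leq r\leq J,\qquad
    \theta I\leq R<\bar R\defeq\theta I+(1-\theta)r .
  \end{equation*}
  For every $\delta>0$ there are block codes of length $n$ with
  $e^{nR}\leq N\leq2e^{nR}$ such that, with probability tending to one as
  $n\to\infty$, for all $\theta n\leq t\leq n$
  \begin{equation}
    \label{eq:tree}
    F_t\leq e^{\delta n}\Big(e^{-n\rho(\bar R-R)+(\rho r-E_0)(n-t)}
    +\ind\{\theta>0\}\,e^{-(I-r)(t-\theta n)}\Big).
  \end{equation}
\end{lemma}

Lemma~\ref{lem:tree} is proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  (a) Write $\Gamma$ for $\Gamma(\rho,P)$, and let $\beta$ be the claimed bound.
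  We may assume $\beta>0$. By Lemma~\ref{lem:gamma},
  \begin{equation*}
    \beta=\rho(J-R)-(\Gamma-\Delta)^+,
  \end{equation*}
  so $R<J$. Also $E_0/\rho\leq J$, because $\Gamma\geq0$. Lemma~\ref{lem:tree}
  with $\theta=0$ and $r=J$ gives, with probability tending to one,
  \begin{equation*}
    F_t\leq e^{\delta n-n\rho(J-R)+\Gamma(n-t)}
    \leq e^{-n(\beta-\delta)+\Delta(n-t)}\qquad\text{for all }t .
  \end{equation*}
  Apply Lemma~\ref{lem:alarm} and let $\delta\downarrow0$.

  (b) Here $I=C$. Put
  \begin{equation*}
    \gamma\defeq\frac{\rho C-E_0}{1+\rho}\in(0,\Delta],\qquad
    \beta\defeq\frac{\rho(C-R)}{1+\rho}.
  \end{equation*}
  Suppose first that $\beta\geq\gamma$. Since $\Gamma\geq\gamma$ by
  Lemma~\ref{lem:gamma}, part (a) gives
  \begin{equation*}
    E(R)\geq E_0-\rho R+\gamma=(1+\rho)\beta-\rho\gamma\geq\beta .
  \end{equation*}

  Now suppose that $\beta<\gamma$. Choose $\theta\defeq1-\beta/\gamma$ and
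  $r\defeq C-\gamma=(C+E_0)/(1+\rho)$. Then $r\leq J$ by Lemma~\ref{lem:gamma},
  $\rho r-E_0=\gamma>0$, and $\bar R=C-\beta>R$. Moreover
  \begin{equation*}
    (1-\theta)C=(C-R)\frac{\rho C}{\rho C-E_0}\geq C-R,
  \end{equation*}
  so $\theta C\leq R$, and Lemma~\ref{lem:tree} applies. We have
  $\rho(\bar R-R)=\beta=\gamma(1-\theta)$. Hence each of the two terms in
  parentheses in~\eqref{eq:tree} equals $e^{-n\beta+\gamma(n-t)}$. For
  $t<\theta n$ this quantity exceeds one, so it bounds $F_t$ trivially.
  Therefore~\eqref{eq:barrier} holds with $\beta-2\delta$ in place of $\beta$,
  and Lemma~\ref{lem:alarm} completes the proof.
\end{proof}

\section{Exact Values of $E(R)$}
\label{sec:exact}

We first compare the two bounds for an arbitrary forward channel.

\begin{theorem}
  \label{thm:main}
  Let $\Rcr<R<C$, and let $\rho\in(0,1]$ and $P$ satisfy
  $\Esp(R)=E_0(\rho,P)-\rho R$. Then $\Gamma(\rho,P)>0$, and for every feedback
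  channel with $\Delta\leq\Gamma(\rho,P)$,
  \begin{equation*}
    E(R)=\Esp(R)+\Delta .
  \end{equation*}
\end{theorem}
\begin{proof}
  The equality follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a).

  Suppose that $\Gamma(\rho,P)=0$. Then $\mu=P\times W$, so
  $W(y|x)^s/\alpha(y)=e^J$ whenever $P(x)W(y|x)>0$. Thus, for each $y$ with
  $Q(y)>0$, the function $W(y|\cdot)$ takes a single nonzero value on the
  support of $P$, and it does so on a set of probability $e^{-J}$. It follows
  that $E_0(\rho',P)=\rho'J$ for all $\rho'\geq0$. Since
  $\rho(J-R)=\Esp(R)>0$, letting $\rho'\to\infty$ in~\eqref{eq:esp} gives
  $\Esp(R)=\infty$, a contradiction.
\end{proof}

\begin{example}
  Let $W$ be a binary symmetric channel with crossover probability $p<1/2$.
  Denote the binary entropy and divergence by $h$ and $d$. The rates in
  $(\Rcr,C)$ are $R=\log2-h(\tilde p)$ with
  $p<\tilde p<\sqrt p/(\sqrt p+\sqrt{1-p})$. The distribution $\mu$ corresponds
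  to a uniform input and crossover probability $\tilde p$. So
  Theorem~\ref{thm:main} reads
  \begin{equation*}
    E(R)=d(\tilde p\|p)+\Delta\qquad\text{whenever }\Delta\leq d(p\|\tilde p).
  \end{equation*}
  This threshold is within a factor of two of the best possible. Indeed,
  Lemma~\ref{lem:gamma} holds with equality, so the right side
  of~\eqref{eq:upper} has derivative $(\Delta-(1+\rho)\Gamma)/(C-R)$ at $r=R$.
  Hence the formula fails for $\Delta>(1+\rho)\,d(p\|\tilde p)$.

  Take $p=0.1$ and $\tilde p=0.2$. Then $R\approx0.52\,C$,
  $\Esp(R)\approx0.0444$ and $\Gamma\approx0.0367$. Let $V$ be a copy of $W$
  whose output is erased with probability $0.98$, so that
  $\Delta\approx0.0352$. Then $E(R)\approx0.0796$. By~\eqref{eq:wait}, a
  receiver that waits until it can decode achieves less than $0.062$.
\end{example}

For a fixed $\Delta>0$, the condition of Theorem~\ref{thm:main} fails near
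capacity. For the following channels we can cover those rates too. Call $W$
\emph{erasure-like} if it is symmetric in the sense of~\cite[Section~4.5]{G}
and, for each $y$, all nonzero values of $W(y|\cdot)$ are equal. Erasure
channels with any input alphabet are erasure-like. For a symmetric channel the
uniform distribution maximizes both $I(P,W)$ and $E_0(\rho,P)$, and we write
$E_0(\rho)$ for the latter maximum.

Let $\sigma^2$ denote the dispersion of $W$. This is the smallest variance of
$\log(W(Y|X)/Q(Y))$ over the capacity achieving input distributions.

\begin{theorem}
  \label{thm:erasure}
  Let $W$ be erasure-like with $\sigma^2>0$, and let $0<\Delta\leq C-E_0(1)$.
  Let $\rho_*\in(0,1]$ be the solution of $\rho C-E_0(\rho)=\Delta$, and put
  $R_*\defeq E_0'(\rho_*)$. Then
  \begin{equation*}
    E(R)=
    \begin{cases}
      \Esp(R)+\Delta&\text{if }\Rcr<R\leq R_*,\\
      \rho_*(C-R)&\text{if }R_*<R<C .
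    \end{cases}
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $P$ be uniform, and let $p(y)$ be the fraction of inputs with
  $W(y|x)>0$. For such inputs, $W(y|x)^s/\alpha(y)=W(y|x)/Q(y)=1/p(y)$. Hence
  \begin{equation*}
    J=C,\qquad\Gamma(\rho,P)=\rho C-E_0(\rho),\qquad
    E_0(\rho)=-\log\sum_yQ(y)p(y)^\rho .
  \end{equation*}
  As $\sigma^2>0$, the function $E_0$ is strictly increasing and strictly
  concave, with $E_0'(0)=C$. So $\Gamma(\rho,P)$ increases strictly from zero,
  $\rho_*$ is well defined, and $R_*>0$.

  For $\Rcr<R\leq R_*$, the optimal $\rho$ in~\eqref{eq:esp} lies in
  $[\rho_*,1]$, and Theorem~\ref{thm:main} applies. For $R>R_*$,
  Theorem~\ref{thm:lower}(a) gives
  \begin{equation*}
    E(R)\geq E_0(\rho_*)-\rho_*R+\Delta=\rho_*(C-R).
  \end{equation*}
  Since $\Esp(R_*)+\Delta=\rho_*(C-R_*)$, Theorem~\ref{thm:upper} with $r=R_*$
  gives the reverse inequality.
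\end{proof}

\begin{example}
  For the $q$-ary erasure channel with erasure probability $\varepsilon$, we
  have $C=(1-\varepsilon)\log q$ and
  $E_0(\rho)=-\log(\varepsilon+(1-\varepsilon)q^{-\rho})$. Thus
  $C-E_0(1)\geq(1-\varepsilon)\log q+\log\varepsilon$. Consequently
  Theorem~\ref{thm:erasure} covers any given feedback channel with
  $0<\Delta<\infty$ once the packets are large enough. Moreover $\Rcr\to0$ as
  $q\to\infty$.

  Take $q=256$ and $\varepsilon=0.1$, and let $V$ be binary symmetric with
  crossover probability $0.1$. Then $\Delta=0.8\log9$, $q^{\rho_*}=81$ and
  $R_*=C/9$. The theorem determines $E(R)$ for all $R\geq0.04\,C$, and
  \begin{equation*}
    E(R)=\frac{\log81}{\log256}\,(C-R)\qquad\text{for }C/9\leq R<C .
  \end{equation*}
  With perfect feedback the exponent would be infinite.
\end{example}

When the feedback channel is weak, the same two pieces describe $E(R)$ for
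every forward channel with positive dispersion.

\begin{theorem}
  \label{thm:sqrt}
  Fix $W$ with $\sigma^2>0$. As $\Delta\downarrow0$, uniformly over the feedback
  channels and over $R\in(\Rcr,C)$,
  \begin{equation*}
    E(R)=(1+o(1))\times
    \begin{cases}
      \Esp(R)+\Delta&\text{if }C-R\geq\sigma\sqrt{2\Delta},\\[1mm]
      \dfrac{\sqrt{2\Delta}}{\sigma}\,(C-R)&\text{if }C-R<\sigma\sqrt{2\Delta}.
    \end{cases}
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $P$ achieve both the capacity and the dispersion. We use the known
  expansions (see~\cite{AW})
  \begin{equation}
    \label{eq:taylor}
    \rho C-E_0(\rho,P)=(1+o(1))\frac{\sigma^2\rho^2}{2},\qquad
    \Esp(C-x)=(1+o(1))\frac{x^2}{2\sigma^2},
  \end{equation}
  valid as $\rho\downarrow0$ and as $x\downarrow0$. Put $x\defeq C-R$ and
  $x_*\defeq\sigma\sqrt{2\Delta}$.

  Suppose $x<x_*$. Theorem~\ref{thm:upper} with $r=C-x_*$ gives
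  \begin{equation*}
    \frac{E(R)}{x}\leq\frac{\Esp(C-x_*)+\Delta}{x_*}
    =(1+o(1))\frac{\sqrt{2\Delta}}{\sigma}.
  \end{equation*}
  By~\eqref{eq:taylor} and continuity, the equation
  $\rho C-E_0(\rho,P)=(1+\rho)\Delta$ has a solution
  $\rho=(1+o(1))\sqrt{2\Delta}/\sigma$. With this $\rho$,
  Theorem~\ref{thm:lower}(b) gives the matching lower bound.

  Suppose $x\geq x_*$. Theorem~\ref{thm:upper} gives
  $E(R)\leq\Esp(R)+\Delta$. If $x\leq\Delta^{1/4}$, take $\rho=x/\sigma^2$. By
  \eqref{eq:taylor} and Lemma~\ref{lem:gamma},
  \begin{equation*}
    E_0(\rho,P)-\rho R=(1+o(1))\Esp(R),\qquad
    \Gamma(\rho,P)\geq(1-o(1))\frac{x^2}{2\sigma^2}\geq(1-o(1))\Delta,
  \end{equation*}
  so Theorem~\ref{thm:lower}(a) gives the claim. If $x>\Delta^{1/4}$, then
  $\Esp(R)\geq\Esp(C-\Delta^{1/4})$, which is of order $\sqrt\Delta$. In this
  case $\Delta=o(\Esp(R))$, and the bound $E(R)\geq\Esp(R)$ from
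  Theorem~\ref{thm:lower}(a) suffices.
\end{proof}

So an arbitrarily poor feedback channel with $\Delta>0$ already makes the
exponent vanish linearly at capacity. The slope has order $\sqrt\Delta$,
whereas by~\eqref{eq:wait} it is at most $\Delta/C$ without early signaling.

\subsection{Counting Loss of Synchronization as an Error}
\label{sec:strict}

In Lemma~\ref{lem:alarm}, a receiver whose alarm was missed discovers the idle
letter and falls back on its first decision. One may prefer to count every
false alarm $T<S$ as an error, in the spirit of the constraint in~\cite{NT}, or
even every occurrence of $S\neq T$.

\begin{corollary}
  Theorem~\ref{thm:erasure} remains true if $T<S$ counts as an error. The case
  $C-R<\sigma\sqrt{2\Delta}$ of Theorem~\ref{thm:sqrt} remains true if
  $S\neq T$ counts as an error.
\end{corollary}
\begin{proof}
  The upper bounds still apply. For the lower bounds we modify the scheme of
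  Lemma~\ref{lem:alarm} after slot $n$.

  On an erasure-like channel, all codewords compatible with $Y^n$ are equally
  likely. So either $F_n=0$ or $F_n\geq1/2$. Let the receiver stop at time $n$
  if $F_n=0$, and decode the retransmission otherwise. The second case implies
  $A\leq n$ for large $n$, so it has vanishing probability. Since $\mc T$ is
  independent of $M$ given $Y^n$,
  \begin{equation*}
    \Pp(T<S)=\Pp(\mc T,\,F_n\geq1/2)\leq2\,\Pp(\mc T,\,\tilde M\neq M).
  \end{equation*}
  The first claim now follows from~\eqref{eq:key}.

  For the second claim, choose $c>0$ with
  $\sum_y\sqrt{W(y|x_0)W(y|x_1)}\leq e^{-c}$. After slot $n$, the transmitter
  announces whether $\mc T$ occurred by sending $x_0$ or $x_1$ for
  $\lceil n\beta/c\rceil$ slots. It then quits or retransmits accordingly, and
  the receiver follows the decoded announcement. By the Bhattacharyya bound,
  the announcement is misread with probability at most $e^{-n\beta}$. Otherwise
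  $S=T$. By~\eqref{eq:key}, this scheme has rate $R'=R/(1+\beta/c)$ and
  exponent arbitrarily close to $\beta'=\beta/(1+\beta/c)$.

  Take $\beta=\kappa(C-R)$ with $\kappa=\rho/(1+\rho)$, as in
  Theorem~\ref{thm:lower}(b). Then $R'$ takes every value in $(0,C)$ as $R$
  does, and
  \begin{equation*}
    \beta'=\frac{\kappa}{1+\kappa C/c}\,(C-R').
  \end{equation*}
  In the proof of Theorem~\ref{thm:sqrt} we have
  $\kappa=(1+o(1))\sqrt{2\Delta}/\sigma$, so the denominator tends to one.
\end{proof}

\section{Remarks}

The upper bound allows unlimited interaction, but the codes that meet it use
very little. The forward codeword ignores the feedback, and the receiver
changes its feedback letter at most once. The stopping time that the
transmitter should track turns out to be the alarm time $A$, at which failure
becomes too likely, rather than the decoding time.

We have not determined $E(R)$ in all cases. Below the critical rate, the case
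$\Delta=0$ is the classical problem of reliability at low rates. Above the
critical rate, the exact value remains open for channels such as the binary
symmetric channel when $\Delta>\Gamma(\rho,P)$. There the receiver does not see
the noise directly, and our codes spend some rate to make it visible.
Theorem~\ref{thm:sqrt} shows that this loss is of lower order for weak
feedback. For strong feedback it may be better to return hashes of the
tentative decisions, as in~\cite{DS}, and then $E(R)$ may depend on $V$ through
more than $\Delta$.

\appendices
\section{Proof of Lemma~\ref{lem:tree}}

Put $b\defeq\lfloor\theta n\rfloor$ and $\lambda(t)\defeq Ib+r(t-b)$, and define
\begin{equation*}
  k(t)\defeq
  \begin{cases}
    It&\text{if }t\leq b,\\
    \min\{nR,\lambda(t)\}&\text{if }t\geq b .
  \end{cases}
\end{equation*}
The function $k$ is nondecreasing, and $k(0)=0$. Since
$\lambda(n)=n\bar R+O(1)$, we have $k(n)=nR$ for large $n$.

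The messages are the binary strings of length $\lceil nR/\log2\rceil$. The
\emph{node} of a message at depth $t$ is its prefix of length
$\lceil k(t)/\log2\rceil$. Nodes at different depths are regarded as distinct.
The number $N_t$ of nodes at depth $t$ satisfies
$e^{k(t)}\leq N_t\leq2e^{k(t)}$, and $N_n=N$. Give every node of positive depth
an independent letter with law $P$. The codeword of a message consists of the
letters of its $n$ nodes.

Two messages, or two nodes of equal depth, \emph{split at $a$} if $a$ is the
largest depth at which they share a node. Their letters agree up to time $a$
and are independent afterwards. A split at $a$ is possible only if $N_a<N$,
which forces $k(a)<nR$. Hence
\begin{equation}
  \label{eq:split}
  N_a\geq e^{\lambda(a)}\qquad\text{whenever }a\geq b\text{ and }N_a<N .
\end{equation}

Fix $\eta>0$. Below, ``with high probability'' means with probability tending
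to one, over the code, the message and the noise. We first bound the posterior
at time $t$, and then bound the forecast in terms of the posterior.

\emph{The posterior.} Let $b\leq t\leq n$. For a node $v$ of depth $t$, let
$L(v)$ be the likelihood of $Y^t$ given the letters leading to $v$, and let
$\pi(v)$ be the posterior probability of $v$. Denote by $v^*$ the node of $M$,
so that $\pi(v)\leq L(v)/L(v^*)$. Let $\mc V$ be the set of nodes of depth $t$
that have the same ancestor at depth $b$ as $v^*$. Put
\begin{equation*}
  \zeta_t\defeq\sum_{v\notin\mc V}\frac{L(v)}{L(v^*)},\qquad
  \xi_t\defeq\sum_{v\in\mc V\setminus\{v^*\}}\Big(\frac{L(v)}{L(v^*)}\Big)^s .
\end{equation*}
If $\theta=0$, then $\zeta_t=0$.

The transmitted pairs $(X_j,Y_j)$ are i.i.d.\ with law $P\times W$. By
Hoeffding's inequality and the union bound, with high probability, for all
$0\leq a<t\leq n$
\begin{equation}
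  \label{eq:walk}
  \prod_{j=a+1}^t\frac{Q(Y_j)}{W(Y_j|X_j)}\leq e^{\eta n-(t-a)I},\qquad
  \prod_{j=a+1}^t\frac{\alpha(Y_j)}{W(Y_j|X_j)^s}\leq e^{\eta n-(t-a)J}.
\end{equation}
Condition on $(M,X^n,Y^n)$. The letters off the transmitted path remain i.i.d.\
with law $P$. So if $v$ splits from $v^*$ at $a$, the two products
in~\eqref{eq:walk} are the conditional means of $L(v)/L(v^*)$ and of
$(L(v)/L(v^*))^s$. There are at most $N_t/N_a$ such nodes.

Suppose that~\eqref{eq:walk} holds. Each $a<b$ contributes to the conditional
mean of $\zeta_t$ at most
\begin{equation*}
  2e^{\lambda(t)-Ia}\,e^{\eta n-(t-a)I}=2e^{\eta n}e^{-(I-r)(t-b)} .
\end{equation*}
By~\eqref{eq:split} and $r\leq J$, each $a\geq b$ contributes to the
conditional mean of $\xi_t$ at most
\begin{equation*}
  2e^{k(t)-\lambda(a)}\,e^{\eta n-(t-a)r}=2e^{\eta n}e^{k(t)-\lambda(t)} .
\end{equation*}
Now apply Markov's inequality and take a union bound over $t$. With high
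probability, for all $b\leq t\leq n$
\begin{equation}
  \label{eq:posterior}
  \zeta_t\leq e^{2\eta n}e^{-(I-r)(t-b)},\qquad
  \xi_t\leq e^{2\eta n}e^{k(t)-\lambda(t)} .
\end{equation}

\emph{The forecast.} Fix the code and the value of $Y^t$. The maximum
likelihood decision minimizes the conditional error probability given $Y^n$,
and hence also given $Y^t$. So, for any fixed set $\mc V$ of nodes of depth
$t$, we may bound $F_t$ by using the decoder that maximizes the likelihood
among the messages descending from $\mc V$. Denote that set of messages by
$\mc M$. For a message $m$, let $v(m)$ be its node at depth $t$, and let
$W_m(y)$ be the probability of the remaining outputs $y\in\mc Y^{n-t}$.
Gallager's bound on the indicator of an error~\cite[Section~5.6]{G} gives
\begin{equation*}
  F_t\leq\sum_{v\notin\mc V}\pi(v)+F_t',
\end{equation*}
where
\begin{equation*}
  F_t'\defeq\sum_{m\in\mc M}\frac{N_t}{N}\pi(v(m))\sum_yW_m(y)
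  \Bigg[\sum_{m'\in\mc M\setminus\{m\}}
  \bigg(\frac{\pi(v(m'))W_{m'}(y)}{\pi(v(m))W_m(y)}\bigg)^{s}\Bigg]^\rho
\end{equation*}
and terms of zero weight are omitted. This inequality holds for all sets
$\mc V$ at once. In particular it holds for the random set defined above, and
then $F_t\leq\zeta_t+F_t'$.

Let $\mc H_t$ be generated by $M$, $Y^t$ and the letters of depth at most $t$.
It determines $\mc V$, $\pi$ and $\xi_t$, and the deeper letters are
independent of it. Divide the sum over $m'$ into groups. One group consists of
the $m'$ with $v(m')\neq v(m)$. For each $a\geq t$, another consists of the at
most $N/N_a$ messages that split from $m$ at $a$. As $\rho\leq1$, the
$\rho$-th power of the sum is at most the sum of the $\rho$-th powers of the
groups.

In each group, first average over the deeper letters that are not on the path
of $m$, using Jensen's inequality. In every slot after $t$ in which $m$ and
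$m'$ have different nodes, this replaces the factor $W(y_j|x_j')^s$ of $m'$ by
$\alpha(y_j)$. Then average over $y$ and over the deeper letters of $m$. Each
such slot contributes the factor
\begin{equation*}
  \sum_{x,y}P(x)W(y|x)^{1-s\rho}\alpha(y)^\rho=e^{-E_0},
\end{equation*}
and each slot in which the two messages share a node contributes one. Therefore
\begin{equation}
  \label{eq:gallager}
  \E(F_t'\,|\,\mc H_t)\leq B_t\Big(\frac N{N_t}\Big)^\rho e^{-(n-t)E_0}
  +\sum_{a\geq t:\,N_a<N}\Big(\frac N{N_a}\Big)^\rho e^{-(n-a)E_0},
\end{equation}
where
\begin{equation*}
  B_t\defeq\sum_{v\in\mc V}\pi(v)^s
  \Big(\sum_{v'\in\mc V\setminus\{v\}}\pi(v')^s\Big)^\rho
  \leq\xi_t^\rho+\xi_t(1+\xi_t)^\rho .
\end{equation*}
The last bound separates the term $v=v^*$ from the others and uses
$\pi(v)\leq L(v)/L(v^*)$.

Put $\phi(t)\defeq\rho(nR-\lambda(t))-(n-t)E_0$. This function is nonincreasing,
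because $\rho r\geq E_0$. By~\eqref{eq:split}, the sum in~\eqref{eq:gallager}
is therefore at most $2ne^{\phi(t)}$. Since $k(t)\leq\lambda(t)$, the bound on
$\xi_t$ in~\eqref{eq:posterior} implies
\begin{equation*}
  B_t\leq3e^{4\eta n}e^{\rho(k(t)-\lambda(t))}.
\end{equation*}
Also $(N/N_t)^\rho\leq2e^{\rho(nR-k(t))}$. So, on the $\mc H_t$-measurable event
that $\xi_t$ satisfies~\eqref{eq:posterior},
\begin{equation*}
  \E(F_t'\,|\,\mc H_t)\leq\big(6e^{4\eta n}+2n\big)e^{\phi(t)} .
\end{equation*}
Apply Markov's inequality and the union bound over $t$ once more. With high
probability, for all $b\leq t\leq n$
\begin{equation}
  \label{eq:final}
  F_t\leq e^{5\eta n}e^{\phi(t)}+\ind\{\theta>0\}\,e^{2\eta n}e^{-(I-r)(t-b)} .
\end{equation}

Finally, $\phi(t)=-n\rho(\bar R-R)+(\rho r-E_0)(n-t)+O(1)$ and
$b=\theta n+O(1)$. With $\eta=\delta/6$, the bound~\eqref{eq:final}
implies~\eqref{eq:tree} for large $n$. For each $n$, some realization of the
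code violates~\eqref{eq:final} with probability no larger than the ensemble
average. These realizations prove the lemma. \qed

\end{document}
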